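# Identifying Anomalies in a Large Number of Streams: False Discovery Rate Control with Permutation p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many data streams are observed and their nominal distribution is unknown, a natural $p$-value compares each stream with streams reassembled at random from the pooled data. Stoepker, Castro, Arias-Castro and van den Heuvel asked how these $p$-values depend on one another, how to control the false discovery rate (FDR) with them, and which anomalies can be identified. We answer the three questions. The small null $p$-values behave like independent compound $p$-values, which are valid only on average. As a result, the Benjamini–Hochberg procedure can exceed its level by a constant factor. That procedure takes the largest solution of a fixed-point equation. We prove that the smallest solution has FDR at most $\alpha(1+o(1))$, uniformly over all stream lengths, nominal distributions, monotone statistics and stochastically larger anomalies. For independent compound $p$-values the same rule has FDR at most $\alpha$ exactly. This yields a permutation procedure that is valid in finite samples under monotone likelihood ratio anomalies. Both procedures attain the limiting power of an oracle in exponential families, and in the normal model two observations per stream suffice.

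**Keywords:** permutation test; false discovery rate; compound $p$-values; distribution-free inference

## 1 Introduction

We consider the problem of finding the anomalous members of a large collection of data streams, with no model for nominal behavior and no sample known to be clean. There are $n\ge2$ streams of length $t$, forming an array $\mathbf X=(X_{ij}:i\in[n],j\in[t])$ of independent real variables. For an unknown set $\mathcal S\subset[n]$,

$$X_{ij}\sim F_0\ \text{ if } i\notin\mathcal S,\qquad X_{ij}\sim F_{ij}\ \text{ if } i\in\mathcal S,\tag{1}$$

where each $F_{ij}$ stochastically dominates $F_0$. All distributions are unknown and may change with $n$. This is the model of Stoepker et al. (2020), except that a stream may be only partly affected.

A procedure returns a set $\hat{\mathcal S}$. Its false discovery proportion and true positive proportion are

$$\mathrm{FDP}=\frac{|\hat{\mathcal S}\setminus\mathcal S|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{TPP}=\frac{|\hat{\mathcal S}\cap\mathcal S|}{|\mathcal S|\vee 1},$$

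and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. The target level is $\alpha\in(0,1)$.

Stoepker et al. constructed a permutation test of whether $\mathcal S$ is empty. For identification they suggested the $p$-values

$$p_i=\frac1{(nt)!}\,\big|\{\pi: Y_i(\mathbf X^\pi)\ge Y_i(\mathbf X)\}\big|,\tag{2}$$

where $Y_i$ is the mean of stream $i$ and $\pi$ permutes all $nt$ entries. They left the analysis open. The difficulty is that every $p$-value involves every observation, including the anomalous ones.

**Contributions:** Put $N(k)=|\{i:p_i\le\alpha k/n\}|$. The number of rejections of the Benjamini–Hochberg (BH) procedure is the largest solution of $R=N(R\vee1)$. We study the smallest solution, which is a step-down rule.

- *Dependence.* After a suitable conditioning, the small null $p$-values are approximately independent compound $p$-values, with error bounds free of $t$ (Theorem 2).
- *Validity.* Our main result is that the step-down rule has FDR at most $\alpha(1+o(1))$, uniformly over model (1) (Theorem 3). There is no condition on tails, stream length or number of anomalies, and rank statistics are covered. The same statement for BH is false (Theorem 4).
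- *Exactness.* The rule has FDR at most $\alpha$ for independent compound $p$-values (Theorem 1). This gives a variant of (2) that is valid for all $n$ and $t$ under monotone likelihood ratios (Theorem 5).
- *Power.* Both procedures match the limiting power of an oracle in exponential families (Theorem 6).

**Related work:** BH is valid under independence (Benjamini and Hochberg, 1995) and positive regression dependence, while arbitrary dependence costs a factor of order $\log n$ (Benjamini and Yekutieli, 2001). Permuted stream means are negatively associated, as Stoepker et al. observed. For negatively dependent null $p$-values, Chi et al. (2025), building on Su (2018), obtain a factor of order $\log(1/\alpha)$. Arguments based on laws of large numbers (Storey et al., 2004) require many discoveries, which anomaly detection often does not provide.

The closest work is Barber and Samworth (2025), on the compound $p$-values of Armstrong (2022) and Ignatiadis et al. (2024); see also Lee et al. (2026). They prove that, under independence, BH has FDR at most $1.93\alpha$ and can have FDR $7\alpha/6$. We use their upper bound in Theorem 4, and their example inspired ours. Step-down versions of BH and the fixed-point view of it are classical (Sarkar, 2002; Blanchard and Roquain, 2008). To our knowledge, the validity of the smallest solution for compound $p$-values is new, as is the reduction of (2) to that setting.

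Other treatments of an unknown null assume a clean reference sample (Bates et al., 2023), symmetry (Arias-Castro and Chen, 2017; Tian et al., 2025) or a parametric family (Roquain and Verzelen, 2022). Reshuffling observations across units also underlies rank products (Breitling et al., 2004), gene-level tests in CRISPR screens (Li et al., 2014) and rank-based higher criticism (Stoepker et al., 2023).

**Organization:** Section 2 introduces the rule in the independent case. Section 3 treats permutation $p$-values, Section 4 studies power, and Section 5 discusses limitations. The proofs are in Section 6.

**Notation:** We write $[n]=\{1,\dots,n\}$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. The standard normal distribution function is $\Phi$. Limits are taken as $n\to\infty$.

## 2 A key case: independent compound p-values

The *step-down rule* is

$$\tau=\min\{k\ge1:N(k)\le k\},\qquad \hat{\mathcal S}=\{i:p_i\le\alpha\tau/n\}.\tag{3}$$

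If $\tau\ge2$ then $\tau\le N(\tau-1)\le N(\tau)\le\tau$, so $|\hat{\mathcal S}|\vee1=\tau$ in all cases. Equivalently, one rejects the ordered $p$-values in turn for as long as $p_{(k)}\le\alpha\max(k-1,1)/n$.

Let $\delta_i\in\{0,1\}$ indicate that rejecting $i$ would be an error. Usually $\delta_i$ is a constant, but it will be useful to let it be random.

**Theorem 1.** *Let $(p_i,\delta_i)$, $i\in[n]$, be independent pairs such that*

$$\sum_{i=1}^n\mathbb P(\delta_i=1,\ p_i\le u)\le nu\quad\text{for all }u\in[0,1].\tag{4}$$

*Then rule (3) satisfies $\mathbb E\big[\sum_{i\in\hat{\mathcal S}}\delta_i/(|\hat{\mathcal S}|\vee1)\big]\le\alpha$.*

For constant $\delta_i$, condition (4) is the definition of compound $p$-values. A standard example arises when independent hypotheses each have their own permutation distribution and these distributions are pooled, as in Storey and Tibshirani (2003). Given the permutation orbits, the resulting $p$-values are independent and satisfy (4) (Barber and Samworth, 2025). Theorem 1 therefore gives exact FDR control for them.

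The $p$-values (2) are not of this form, because their permutations move observations between hypotheses.

## 3 Identification by permutation

### 3.1 A general scheme

Partition the time points into *strata*, and allow $F_0$ to differ between strata. A *pseudo-stream* is a set $e$ of cells of the array having, in each stratum, as many cells as a real stream. Let $\mathcal E$ be the set of pseudo-streams, and let $e_i\in\mathcal E$ be stream $i$.

Let $\phi$ be nondecreasing in each argument and symmetric within strata. The statistic $T(e,\mathbf X)$ is $\phi$ applied either to the values in $e$ or to their ranks within their strata. Ties in ranks are broken by independent uniform labels attached to the entries. Define

$$p(e,\mathbf X)=\frac{|\{e'\in\mathcal E:T(e',\mathbf X)\ge T(e,\mathbf X)\}|}{|\mathcal E|},\qquad p_i=p(e_i,\mathbf X).\tag{5}$$

One stratum and the mean give (2). One stratum per time point gives the scheme used for rank products.

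### 3.2 The dependence between the p-values

**Theorem 2.** *Assume (1), and split the nominal streams into $B$ groups in any fixed way. Let the $\sigma$-field $\mathcal F$ record the anomalous streams and the unordered contents of each group in each stratum. The $p$-values (5) have the following properties.*

1. *The anomalous $p$-values are $\mathcal F$-measurable. Given $\mathcal F$, the $p$-value vectors of the groups are independent.*
2. *For every $u\geq0$, the sum $\Lambda(u)=\sum_{i\notin\mathcal S}\mathbb P(p_i\le u\mid\mathcal F)$ satisfies*
$$\mathbb E\big(\Lambda(u)-nu\big)_+^2\le(B+3)u.$$
3. *For distinct $i,j\notin\mathcal S$, we have $\mathbb P(p_i\le u,\ p_j\le u)\le u^2+u/(n-1)^2$.*

To interpret this, take about $\sqrt n$ equal groups and $u$ of order $1/n$. By part 3, a group rarely contains two $p$-values below $u$, so the small null $p$-values are group minima. By parts 1 and 2, these minima are conditionally independent and satisfy (4) up to $O_{\mathbb P}(n^{-1/4})$.

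The minima need not be identically distributed. A single very large observation can make its stream significant whichever entries accompany it.

### 3.3 Control of the false discovery rate

**Theorem 3.** *Assume (1) and $\alpha n\ge1$. Rule (3) applied to the $p$-values (5) satisfies*

$$\mathrm{FDR}\le\alpha\left(1+\frac{11\log_2(16n)}{(\alpha n)^{1/5}}\right).$$

The bound involves only $n$ and $\alpha$. The largest solution behaves differently.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and apply BH at level $\alpha$.*

1. *There is a sequence of models (1), with $t=2$ and i.i.d. entries within each stream, for which the $p$-values (2) give*
$$\liminf\mathrm{FDR}\ge\alpha\Big(1+\frac{1-\alpha}{2e^2}\Big).$$
2. *For every sequence of models (1) and $p$-values (5), $\limsup\mathrm{FDR}\le2.93\,\alpha$.*

### 3.4 An exact alternative

In Theorem 2 the groups are a proof device. Building them into the procedure removes the error term.

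Let $T$ be a statistic of the values, and partition all $n$ streams into groups $J_1,\dots,J_B$ independently of the data. Write $U_J(f)$ for the average of $f$ over the pseudo-streams contained in the streams of $J$. The *grouped procedure* has three steps.

1. Compute $G(y)=n^{-1}\sum_g|J_g|\,U_{J_g}(\mathbf 1\{T\ge y\})$.
2. In each group, choose as leader the stream with the largest statistic, breaking ties by index.
3. Give each leader $i$ the $p$-value $G(T(e_i,\mathbf X))$, give the other streams the $p$-value $1$, and apply (3).

**Theorem 5.** *Assume (1), with each $F_{ij}$ having a nondecreasing density with respect to $F_0$. For every $n$, $t$ and partition, the grouped procedure has $\mathrm{FDR}\le\alpha$.*

## 4 Power in exponential families

We use the benchmark of Stoepker et al. Fix $F_0$ with variance $\sigma_0^2>0$, all moments finite, and a finite moment generating function at some positive argument. Let $dF_\theta\propto e^{\theta x}dF_0$. Suppose that $s=\lceil n^{1-\beta}\rceil$ streams have law $F_\theta$, where $\beta\in(0,1)$, and put

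$$\mu=\theta\sigma_0\sqrt t,\qquad a=\sqrt{2\log(n/s)}.$$

We use stream means and one stratum. For the grouped procedure, take $L=\lceil e^{\sqrt{\log n}}\rceil$ and assign the streams uniformly at random to groups of fixed sizes between $L$ and $2L$.

**Theorem 6.** *Suppose that $t/\log^3n\to\infty$, or that $F_0$ is normal and $t\ge2$ is arbitrary. Let $\mu\asymp a$ and $\mu-a\to b\in[-\infty,\infty]$, and fix $0<\alpha<\gamma<1$.*

1. *Rule (3) applied to (2), and the grouped procedure, both satisfy*
$$\mathrm{TPP}\cdot\mathbf 1\{\mathrm{FDP}\le\gamma\}\ge\Phi(b)-o_{\mathbb P}(1).$$
2. *Every procedure, even one that knows $F_0$, $\theta$ and $s$, satisfies*
$$\min_{|\mathcal S|=s}\mathbb E_{\mathcal S}\big[\mathrm{TPP}\cdot\mathbf 1\{\mathrm{FDP}\le\gamma\}\big]\le\Phi(b)+o(1).$$

The indicator denies credit to procedures that occasionally reject everything. For a known normal null, the constant $\Phi(b)$ corresponds to the sharp boundary of Abraham et al. (2024).

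Now take $\mu=\sqrt{2r\log n}$, $\beta>1/2$ and $t/\log^3n\to\infty$. Stoepker et al. show that the detection boundary is $\rho^*(\beta)$, equal to $\beta-1/2$ for $\beta\le3/4$ and to $(1-\sqrt{1-\beta})^2$ otherwise. Theorem 6 completes the picture. Anomalies are undetectable for $r<\rho^*(\beta)$, detectable but not identifiable for $\rho^*(\beta)<r<\beta$, and identifiable by permutation for $r>\beta$.

## 5 Discussion

Pooled permutation $p$-values support FDR control at the nominal level under the bare model (1), provided one steps down. Several limitations remain.

The remainder in Theorem 3 establishes uniformity, but it is too large to be informative at practical sample sizes. Theorem 5 has no remainder, but it assumes monotone likelihood ratios and reports at most one stream per group. A step-down rule can also stop well before BH, for instance when the statistic is very discrete. We have not determined the worst-case constant for BH, and we do not treat streams of unequal length.

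## 6 Proof of the main results

Write $k_i=\min\{k\ge1:p_i\le\alpha k/n\}$, so that (3) rejects $i$ exactly when $k_i\le\tau$. Let $V(k)=|\{i\notin\mathcal S:k_i\le k\}|$. We also apply (3) to shortened lists of $p$-values, keeping the denominator $n$.

### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $\tau_i^-$ and $\tau_i^+$ be the values of $\tau$ after deleting $p_i$ and after replacing it by $0$. Then $\tau_i^-\le\tau\le\tau_i^+$. Moreover, $i$ is rejected if and only if $k_i\le\tau_i^-$, and in that case $\tau=\tau_i^+$.*

*Proof.* Increasing the counts $N(k)$ can only increase $\tau$, which gives the inequalities. If $k_i>\tau_i^-$, then $p_i$ is not counted in $N(\tau_i^-)$, so $\tau=\tau_i^-<k_i$.

If $k_i\le\tau_i^-$, then $i$ is rejected. Replacing $p_i$ by $0$ leaves $N(k)$ unchanged for $k\ge\tau_i^-$. Both $\tau$ and $\tau_i^+$ are the first such $k$ with $N(k)\le k$. ∎

Put $H_i(k)=\mathbb P(\delta_i=1,k_i\le k)$. The pair $(\tau_i^-,\tau_i^+)$ is independent of $(p_i,\delta_i)$. By Lemma 1 and (4),

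$$\mathbb E\sum_i\frac{\delta_i\mathbf 1\{k_i\le\tau\}}\tau=\sum_i\mathbb E\frac{H_i(\tau_i^-)}{\tau_i^+}\le\mathbb E\frac{\sum_iH_i(\tau)}{\tau}\le\alpha.\qquad∎$$

### 6.2 Proof of Theorem 2

Let $\bar f$ denote the average of $f$ over $\mathcal E$. Let $\pi$ be a uniform random permutation of the cells that preserves strata.

**Lemma 2.** *For a partition $J_1,\dots,J_B$ of $[n]$, put $M(f)=\sum_g|J_g|\,U_{J_g}(f)$. For every $f:\mathcal E\to\mathbb R$ and $i\ne j$,*

$$\mathbb E\big(M(f\circ\pi)-n\bar f\big)^2\le(B+2)\,\overline{f^2},\qquad \mathbb E\,f(\pi e_i)f(\pi e_j)\le\bar f^{\,2}+\frac{\overline{f^2}}{(n-1)^2}.$$

*Proof.* Take $d\geq0$ disjoint pairs of cells $(v_l,w_l)$, each pair lying in one stratum. For a set of cells $W$ put

$$\chi(W)=\prod_{l=1}^d\big(\mathbf 1\{v_l\in W\}-\mathbf 1\{w_l\in W\}\big).$$

Such products span the functions on the subsets of a given size of a finite set (see Filmus, 2016). Taking products over strata, they span the functions on $\mathcal E$. Those with $d\ge1$ span the functions of mean zero.

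Write $L_g=|J_g|$, and define two self-adjoint Markov operators on $\mathcal E$.

- $A_g$ extends $e$ to a uniform superset $W$ with $L_g$ times as many cells in each stratum, and then picks a uniform pseudo-stream inside $W$.
- $A_\perp$ picks a uniform pseudo-stream disjoint from $e$.

Each of these sampling steps multiplies $\chi$ by a constant. Indeed, if the starting set contains both or neither of the cells of some pair, then $\chi$ vanishes there, and its expectation after the step vanishes by symmetry. Otherwise the starting set contains exactly one cell of each pair, and the factor is as follows.

- For the extension, it is the probability that $W$ avoids the $d$ other cells, which lies in $[0,1]$.
- For the choice inside $W$, it is the probability of picking $d$ specified cells, which lies in $[0,L_g^{-d}]$.
- For $A_\perp$, it is $(-1)^d$ times the probability of picking the $d$ other cells. That probability is at most $(n-1)^{-d}$.

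Thus the eigenvalues of $A_\perp$ on functions of mean zero are at most $(n-1)^{-2}$. This proves the second inequality.

Next, with the inner product of the uniform distribution on $\mathcal E$,

$$\mathbb E\,M(f\circ\pi)^2=\langle f,Af\rangle,\qquad A=\sum_gL_g^2A_g+\Big(n^2-\sum_gL_g^2\Big)A_\perp.$$

For $d\ge2$ the eigenvalue of $A$ is at most $B+n(n-1)/(n-1)^2\le B+2$.

For $d=1$, note that $L_gU_{J_g}(\mathbf 1\{v\in\cdot\})$ is the indicator that $v$ lies in group $g$. These indicators sum to one, so $M(\chi\circ\pi)=0$ and the eigenvalue is zero. Applying these bounds to $f-\bar f$ proves the first inequality. ∎

Given $\mathcal F$, the contents of the groups are arranged uniformly and independently. The value $p(e,\mathbf X)$ depends only on the contents of $e$ and the unordered contents of the strata. This proves part 1, and shows that for $i$ in a nominal group $J$,

$$\mathbb P(p_i\le u\mid\mathcal F)=U_J\big(\mathbf 1\{p(\cdot,\mathbf X)\le u\}\big).$$

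By quantile coupling there is an entirely nominal array $\tilde{\mathbf X}\le\mathbf X$ that agrees with $\mathbf X$ outside $\mathcal S$ and has the same tie-breaking labels. For every $e$ made of nominal cells,

$$p(e,\mathbf X)\ge p(e,\tilde{\mathbf X}).\tag{6}$$

For statistics of the values, this holds because passing from $\tilde{\mathbf X}$ to $\mathbf X$ fixes $T(e)$ and cannot lower any $T(e')$. For rank statistics, it cannot raise $T(e)$ and it fixes the multiset of all $T(e')$.

Put $f_u=\mathbf 1\{p(\cdot,\tilde{\mathbf X})\le u\}$. Then $\bar f_u\le u$. Since the law of $\tilde{\mathbf X}$ is invariant under $\pi$, the family $(f_u)$ has the same law as $(f_u\circ\pi)$.

Add $\mathcal S$, if nonempty, as one more group. By (6), $\Lambda(u)\le M(f_u)$, and $\mathbf 1\{p_i\le u\}\le f_u(e_i)$ for $i\notin\mathcal S$. Parts 2 and 3 follow from Lemma 2, applied conditionally on $\tilde{\mathbf X}$. ∎

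### 6.3 Proof of Theorem 3

The next lemma handles the case of many discoveries, by the Rademacher–Menshov argument.

**Lemma 3.** *For an integer $K\ge1$, the variable $\Delta_K=\sup_{k\ge K}(V(k)/k-\alpha)_+$ satisfies*
$$\mathbb E\Delta_K\le4\log_2(16K)\sqrt{\alpha/K}.$$

*Proof.* Put $W_k=\sum_{i=1}^nf_{\alpha k/n}(e_i)-n\bar f_{\alpha k/n}$. Then $W_0=0$ and $V(k)-\alpha k\le W_k$. Lemma 2 with singleton groups gives, for $k<l$,

$$\mathbb E(W_l-W_k)^2\le2n\,\mathbb E\big(\bar f_{\alpha l/n}-\bar f_{\alpha k/n}\big).$$

Each $W_k$ with $k\le2^j$ is a sum of at most $j+1$ increments over dyadic intervals. For each of the $j+1$ interval lengths, the second moments of these increments sum to at most $2\alpha2^j$. Hence $\mathbb E\max_{k\le2^j}W_k^2\le2\alpha(j+1)^22^j$. Summing over the ranges $2^{j-1}<k\le2^j$, with $j_0=\lceil\log_2K\rceil$,

$$\mathbb E\Delta_K^2\le8\alpha\sum_{j\ge j_0}\frac{(j+1)^2}{2^{j}}=\frac{16\alpha\{(j_0+2)^2+2\}}{2^{j_0}}\le\frac{16\alpha\log_2^2(16K)}K.\qquad∎$$

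Fix positive integers $B$ and $K\le n$. Split the nominal streams into at most $B$ groups $J_g$ of size at most $\lceil n/B\rceil$. Define

$$D=\max_{k\le K}\frac{(\Lambda(\alpha k/n)-\alpha k)_+}k,\qquad Q=\sum_g\ \sum_{i<j\text{ in }J_g}\frac{\mathbf 1\{k_i\vee k_j\le K\}}{k_i\vee k_j}.$$

We first show that

$$\mathrm{FDR}\le\alpha+\mathbb ED+3\,\mathbb EQ+\mathbb E\Delta_K.\tag{7}$$

Let $V_g$ be the number of rejections in group $g$, so that $\mathrm{FDP}=\sum_gV_g/\tau$. On $\{\tau>K\}$ this is at most $\alpha+\Delta_K$. On $\{\tau\le K\}$, the groups with $V_g\ge2$ contribute at most $2Q$, because $V_g\le2\binom{V_g}2$ and every rejected pair has $k_i\vee k_j\le\tau$.

It remains to treat the groups with $V_g=1$. Let $\tau_g^-$ and $\tau_g^+$ be the values of $\tau$ after deleting group $g$ and after replacing it by a single zero. If $V_g\le1$, then discarding all but the smallest $p$-value of the group changes no $N(k)$ with $k\le\tau$, and so does not change $\tau$. Lemma 1 then gives $\tau_g^-\le\tau\le\tau_g^+$. If $V_g=1$, it also gives $\min_{i\in J_g}k_i\le\tau_g^-$ and $\tau=\tau_g^+$.

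Put $H_g(k)=\mathbb P(\min_{i\in J_g}k_i\le k\mid\mathcal F)$. By part 1 of Theorem 2,

$$\mathbb E\frac{\mathbf 1\{V_g=1,\ \tau\le K\}}\tau\le\mathbb E\,\Gamma_g,\qquad\Gamma_g=\frac{H_g(\tau_g^-)}{\tau_g^+}\mathbf 1\{\tau_g^+\le K\}.$$

We bound $\Gamma_g$ pointwise.

- If $V_g\le1$, then $\Gamma_g\le H_g(\tau)\mathbf 1\{\tau\le K\}/\tau$.
- If $V_g\ge2$, let $m\le\tau$ be the second smallest $k_i$ in the group. For $k<m$, replacing the group by a zero leaves a count of at least $N(k)>k$. So $\tau_g^+\ge m$ and $\Gamma_g\le\mathbf 1\{m\le K\}/m$, which is one of the terms of $Q$.

Since $\sum_gH_g(k)\le(\alpha+D)k$ for $k\le K$, we get $\sum_g\Gamma_g\le(\alpha+D)\mathbf 1\{\tau\le K\}+Q$. This proves (7).

Put $\ell=\log_2(16n)\ge5$. Part 2 of Theorem 2 gives

$$\mathbb ED^2\le(B+3)\frac\alpha n\sum_{k\le K}\frac1k\le\frac{(B+3)\alpha\ell}n.$$

Part 3 and $\alpha n\ge1$ give $\mathbb P(k_i\vee k_j\le k)\le5(\alpha k/n)^2$. Summing by parts, each term of $Q$ has mean at most $10K(\alpha/n)^2$. There are at most $n^2/(2B)$ terms, so $\mathbb EQ\le5\alpha^2K/B$.

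Finally, let $x=\alpha n$, $B=\lceil x^{3/5}\rceil$ and $K=\lceil x^{2/5}/\alpha\rceil\le n$. Then $B+3\le5x^{3/5}$ and $\alpha K\le2x^{2/5}$. By (7) and Lemma 3,

$$\mathrm{FDR}\le\alpha+\alpha x^{-1/5}\big(\sqrt{5\ell}+30+4\ell\big)\le\alpha\big(1+11\ell x^{-1/5}\big).\qquad∎$$

### 6.4 Proof of Theorem 4

In this proof $R$ is the number of BH rejections.

**Part 1: the construction.** A nominal entry is one of three kinds:

- *large*, equal to $10$, with probability $1/(2n)$;
- *medium*, uniform on $[4,5]$, with probability $n^{-2/5}$;
- *small*, uniform on $[0,1]$, otherwise.

Put $y(x)=10-n^{-1/10}\sqrt{2x}$. For fixed $x$ and large $n$, two nominal entries are both medium with sum at least $y(x)$ with probability $x/n$.

Let $m_1=\lfloor1/\alpha\rfloor$ and $m_2=\lceil2/\alpha\rceil$. Choose $x_0>0$ such that $\alpha(m_2-1)<1+x_0<\alpha m_2$ and $j+x_0\notin\alpha\mathbb Z$ for every integer $j$. Take $m_1-1$ anomalous streams with entries distributed as $X\vee6$, where $X\sim F_0$. Take $m_2-m_1-1$ more with entries distributed as $X\vee(y(x_0)/2)$. With probability tending to one, the sums of these streams are $12$ and $y(x_0)$ respectively.

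**The limit.** Let $Z$ be the number of large entries, which converges in law to Poisson$(1)$. A stream with sum $y$ has rescaled $p$-value $np=\nu(y)$, where $(2n-1)\nu(y)$ counts the pairs of entries with sum at least $y$.

For $y>9$, three kinds of pairs contribute. Large–small and medium–medium pairs obey the law of large numbers. The remaining pairs join a large or anomalous entry to one that is not small, and there are only $O_{\mathbb P}(n^{3/5})$ of them. Hence, for $u\in[0,1]$ and $x\ge0$,

$$\nu(12)=o_{\mathbb P}(1),\qquad\nu(11-u)=Zu+o_{\mathbb P}(1),\qquad\nu(y(x))=Z+x+o_{\mathbb P}(1).$$

By monotonicity these hold locally uniformly.

The rescaled null $p$-values therefore converge in law to $Z$ independent uniform points on $[0,Z]$, together with a unit Poisson process on $[Z,\infty)$ that is independent of them given $Z$. The anomalous ones converge to $0$ and $Z+x_0$.

The event $R\ge K$ forces $\Delta_K\ge1-\alpha-m_2/K$, so $R$ is tight by Lemma 3. Almost surely no limit point equals a threshold $\alpha k$ with $k\geq1$. Thus the FDR converges to that of the limiting configuration.

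**The limiting FDR.** BH rejects a point exactly when it is at most $\alpha$ times the number of rejections obtained by moving it to $0$, and $R$ then equals that number. Let $R'$ be the number of rejections after moving the first uniform point to $0$, and $R''$ the number after adding a new point at $0$. Then $R'\le R''$.

Given $Z\ge1$, the uniform points contribute $\alpha\,\mathbb E\min\{1,Z/(\alpha R')\}$ to the FDR. By Mecke's formula, the Poisson points contribute $\mathbb E[(\alpha R''-Z)_+/R'']$, also when $Z=0$. So

$$\lim\frac{\mathrm{FDR}}\alpha=1+\mathbb E\left[\min\Big\{1,\frac Z{\alpha R'}\Big\}-\min\Big\{1,\frac Z{\alpha R''}\Big\};\ Z\ge1\right],$$

and the integrand is nonnegative.

Put $z=\alpha(m_2-1)\in(1,2)$. Consider the event that $Z=1$, that $[1,z]$ has no Poisson point, and that $(z,z+\alpha l]$ has fewer than $l$ Poisson points for every $l\ge1$. The last condition has probability $1-\alpha$ by the ballot theorem (Takács, 1967). So the event has probability at least $e^{-2}(1-\alpha)$. On it, $R'=m_1\le1/\alpha$ and $R''\ge m_2\ge2/\alpha$, so the integrand is at least $1/2$. This proves part 1.

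**Part 2.** Fix $K$, and use the groups of Section 6.3 with $B=\lceil\sqrt n\rceil$. Then $\mathbb ED\to0$. Let $\mathcal C$ be the event that some group has two indices with $k_i\le K$. By Theorem 2, $\mathbb P(\mathcal C)\to0$.

Condition on $\mathcal F$, put $\alpha'=\alpha+D$, and suppose $\alpha'<1$. Form a new list from the anomalous $p$-values and the minimum of each group. Replace each by $\alpha'k_i/n$ if $k_i\le K$ and by $1$ otherwise, and pad the list with ones to length $n$. These are independent compound $p$-values, so BH at level $\alpha'$ has FDR at most $1.93\alpha'$ on them (Barber and Samworth, 2025).

On $\mathcal C^c\cap\{R<K\}$, this auxiliary procedure has the same FDP as the original. That event therefore contributes at most $1.93\alpha'$ to the conditional FDR, which is also trivially true when $\alpha'\ge1$. On $\{R\ge K\}$ we have $\mathrm{FDP}\le\alpha+\Delta_K$. Thus

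$$\mathrm{FDR}\le1.93(\alpha+\mathbb ED)+\mathbb P(\mathcal C)+\alpha+\mathbb E\Delta_K.$$

Let $n\to\infty$ and then $K\to\infty$. ∎

### 6.5 Proof of Theorem 5

Condition on the partition and on the unordered contents of every group in every stratum. The function $G$ is then fixed, and the groups are independent. Put $f=\mathbf 1\{G(T)\le u\}$, which is nondecreasing in the values. Since $G$ is the tail function of $T$ under the measure $n^{-1}\sum_g|J_g|U_{J_g}$,

$$\sum_g|J_g|\,U_{J_g}(f)\le nu.$$

Fix a nominal stream $i\in J_g$. Sort the group's entries within each stratum, and identify each possible content $A$ of stream $i$ with its increasing lists of positions. Ordered coordinatewise, these lists form a finite distributive lattice.

The probability that stream $i$ has content $A$ is proportional to a weight $\omega(A)$. This weight is the sum, over placements of the remaining entries in the remaining cells, of the product of the cells' densities with respect to $F_0$. Exchanging an element of $A$ for a larger one lowers one remaining entry. As the densities are nondecreasing, $\omega$ is nonincreasing on the lattice.

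Under the uniform distribution on a finite distributive lattice, a nondecreasing and a nonincreasing function have nonpositive covariance (Fortuin et al., 1971). Hence the conditional probability that $f(e_i)=1$ is at most $U_{J_g}(f)$.

Let $q_g$ be the $p$-value of the leader of group $g$, and let $\delta_g$ indicate that this leader is nominal. A union bound gives, conditionally, $\sum_g\mathbb P(\delta_g=1,q_g\le u)\le nu$. Apply Theorem 1 to the pairs $(q_g,\delta_g)$, padded with pairs $(1,0)$. ∎

### 6.6 Proof of Theorem 6

Standardize $F_0$ to mean zero and variance one, and let $\psi$ be its cumulant generating function. Put $Z_i=\sqrt t\,Y_i$ and $\epsilon=s/n=e^{-a^2/2}$. Uniformly for $0\le\lambda=O(a)$, Taylor's formula and the Berry–Esseen theorem give

$$t\psi(\lambda/\sqrt t)=\lambda^2/2+o(1),\qquad Z_i-\lambda\Rightarrow\mathcal N(0,1)\ \text{ under }F_{\lambda/\sqrt t}.\tag{8}$$

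In the normal model these relations are exact for every $t$.

**Part 1.** We may assume $b>-\infty$. Fix a real $b'<b$ and $\eta\in(0,1/2]$, and put $w_0=\eta-b'$. Below, $n$ is large and the constants $c,C>0$ do not depend on $n$. For either procedure, let $G$ be the permutation tail function on the scale of $Z_i$.

*The permutation tail.* We claim that, uniformly for $w_0\le w=O(a)$,

$$n\,\mathbb EG(\mu+w)\le Cs\,e^{-w^2/2-\eta a}.\tag{9}$$

Draw a pseudo-stream from the distribution defining $G$, and let $x$ be its fraction of anomalous cells. Given $x$, its normalized sum has cumulant generating function $\lambda^2/2+x\lambda\mu+o(1)$, by (8). Chernoff's bound gives

$$\mathbb EG(\mu+w)\le2\,\mathbb E\exp\big\{-\tfrac12(w+(1-x)\mu)_+^2\big\}.$$

For $d\ge0$ and $w\ge w_0$ we have $(w+d)_+^2\ge w^2+(w_0+d)^2-2w_0^2$. Taking $d=(1-x)(a+b')\le(1-x)\mu$ yields

$$\mathbb EG(\mu+w)\le Ce^{-w^2/2}\,\mathbb Ee^{-I(x)},\qquad I(x)=\tfrac12\big((1-x)a+\eta-xb'\big)^2.$$

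Expanding the square, and minimizing a quadratic in $xa$,

$$I(x)\ge\tfrac12a^2+\eta a-a^2x-\tfrac12(\eta+|b'|)^2.\tag{10}$$

For the $p$-values (2), the variable $tx$ is hypergeometric. Its moment generating function is at most the binomial one (Hoeffding, 1963). With Jensen's inequality and $t\ge2$,

$$\mathbb Ee^{a^2x}\le\big(1-\epsilon+\epsilon e^{a^2/t}\big)^t\le\big(1-\epsilon+\epsilon e^{a^2/2}\big)^2\le4.$$

Together with (10), this proves (9).

For the grouped procedure, we split $\mathbb Ee^{-I(x)}$ into three parts.

- The event $x=0$ contributes at most $C\epsilon e^{-\eta a}$, by (10).
- The event $0<x\le3/4$ has probability at most $2L\epsilon$, and on it $I(x)\ge a^2/40$.
- Two distinct random cells of the pseudo-stream are both anomalous with probability at most $\epsilon^2+\epsilon/L$. Given $x>3/4$, this probability is at least $x(2x-1)\ge3/8$. So $\mathbb P(x>3/4)\le3(\epsilon^2+\epsilon/L)$.

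Since $e^{a/2}\le L=e^{O(a)}$, (9) follows again.

*The anomalous tail.* For fixed $h>0$, $i\in\mathcal S$ and $w_0\le w=O(a)$,

$$\mathbb P(Z_i\ge\mu+w)\ge c\,e^{-w^2/2-h|w|}.\tag{11}$$

For $w\le0$ this follows from (8). For $w>0$, change measure to $F_{(\mu+w)/\sqrt t}$. The event $\mu+w\le Z_i\le\mu+w+h$ then has probability bounded below, and on it the density ratio is at least $e^{-w^2/2-hw+o(1)}$.

*The rule does not stop early.* For the $p$-values (2), let $\mathcal S'=\mathcal S$. For the grouped procedure, let $\mathcal S'$ consist of the anomalous streams that share their group with no other anomaly. Then $\mathbb E|\mathcal S\setminus\mathcal S'|\le2L\epsilon s=o(s)$, so we may restrict to the event $\Omega=\{|\mathcal S'|\ge s/2\}$.

Take $h=\eta\sqrt\beta/8$ and $w_j=w_0+jh$. Let $j_*=O(a)$ be the first index with $w_{j_*}\ge\sqrt{2\log n}$. For $j\le j_*$, let $N_j$ count the streams in $\mathcal S'$ with $Z_i\ge\mu+w_j$, and put $N_{j_*+1}=0$.

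Given the partition, $N_j$ is binomial, and a binomial variable $N$ satisfies $\mathbb E(N+1)^{-1}\le1/\mathbb EN$. For $j<j_*$ we have $2h|w_j|\le\eta a/2$. So (9), (11) and the Cauchy–Schwarz inequality give

$$\mathbb E\left[\sqrt{\frac{nG(\mu+w_j)}{N_{j+1}+1}};\ \Omega\right]\le Ce^{-\eta a/4}.$$

For $j=j_*$ the same bound follows from (9) alone. By Markov's inequality and a union bound, with probability tending to one,

$$nG(\mu+w_j)\le\alpha(N_{j+1}\vee1)\quad\text{for all }j\le j_*.$$

On this event, suppose $\tau\ge N_{j+1}\vee1$. Then every stream counted in $N_j$ is rejected, or in the grouped case the leader of its group is rejected. Hence $\tau\ge N_j\vee1$. By downward induction these conclusions hold for $j=0$.

In the grouped case, the expected number of anomalous groups containing a nominal stream above $\mu+w_0$ is at most $4sLe^{-(\mu+w_0)^2/2}=o(s)$. So both procedures satisfy

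$$\mathrm{TPP}\ge N_0/s-o_{\mathbb P}(1)=\Phi(b'-\eta)-o_{\mathbb P}(1).$$

In particular $\tau\to\infty$ in probability, and this implies $\mathbb P(\mathrm{FDP}>\gamma)\to0$. For (2), use Lemma 3. For the grouped procedure, Section 6.5 shows that the number of nominal leaders with $k_i\le k$ is conditionally a sum of independent indicators with mean at most $\alpha k$. It therefore exceeds $\gamma k$ with probability at most $e^{-ck}$, which is summable in $k$. Letting $b'\uparrow b$ and $\eta\downarrow0$ proves part 1.

**Part 2.** The event $\mathrm{FDP}\le\gamma$ forces $|\hat{\mathcal S}|\le s/(1-\gamma)$. We may therefore replace $\hat{\mathcal S}$ by the empty set whenever it is larger.

Let $\mathcal L_i$ be the likelihood ratio of stream $i$, and put $z=1/(\epsilon a)$. For $i\in\mathcal S$,

$$\mathbb P_{\mathcal S}(i\in\hat{\mathcal S},\ \mathcal L_i\le z)\le z\,\mathbb P_{\mathcal S\setminus\{i\}}(i\in\hat{\mathcal S}).$$

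Summing over $i\in\mathcal S$ and averaging over $\mathcal S$ gives at most

$$z\,\frac{\binom n{s-1}}{\binom ns}\,\frac s{1-\gamma}=O(s/a)=o(s).$$

By (8), $\log\mathcal L_i=\mu Z_i-\mu^2/2+o(1)$. Hence, for $i\in\mathcal S$,

$$\mathbb P_{\mathcal S}(\mathcal L_i>z)=\mathbb P_{\mathcal S}\Big(Z_i-\mu>\frac{a^2-\mu^2}{2\mu}+o(1)\Big)\to\Phi(b).$$

Adding the two contributions bounds the average of $\mathbb E_{\mathcal S}(\mathrm{TPP})$ by $\Phi(b)+o(1)$. ∎
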